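\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}[2]{\|#1\|_{\mathcal C^{#2}}}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}
\allowdisplaybreaks

\begin{document}
\title{The Exact Rate of Generative Adversarial Learning\\
with Infinite Dimensional Hypothesis Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}\small
\textbf{Abstract.} We determine the Jensen-Shannon risk of generative
adversarial learning with fixed, infinite dimensional hypothesis spaces. The
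generators realize positive densities of H\"older smoothness $\beta$ on
$[0,1]^d$, the logits of the discriminators fill a wavelet ball of smoothness
$\gamma$, and the noise sample is polynomially larger than the data sample. For
all $\beta,\gamma>0$, the worst case risk for $n$ observations has the exact
order $n^{-2\beta/(2\beta+d)}+n^{-2\gamma/d}$. The method is thus minimax optimal
if and only if $\gamma\ge\beta d/(2\beta+d)$. Below this threshold we compute the
leading term of the error, a bias that moves mass from regions of low density to
regions of high density. We also treat the generators of Asatryan, Gottschalk,
Lippert and Rottmann with only $n$ noise samples. Their rate $n^{-1/2}$, proved
for $\beta>d/2$, is replaced by $n^{-2\beta/(2\beta+d)}$ for every $\beta>0$.

\smallskip
\textbf{Keywords:} Generative Adversarial Learning $\bullet$ Minimax Rates
$\bullet$ Non-Donsker Classes $\bullet$ Overfitting $\bullet$ Wavelets

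\smallskip
\textbf{MSC 2020:} 62G20, 62G07, 68T05
\end{quote}

\section{Introduction}

A generative model turns noise into samples that resemble given data. In a
generative adversarial network (GAN) \cite{G}, this map is trained against a
discriminator that tries to tell the two kinds of samples apart. A flexible
discriminator will overfit the data. We ask how much this harms the generator.

Biau et al.\ \cite{Biau} bounded the Jensen-Shannon divergence $d_{JS}$ for
parametric GANs. Asatryan, Gottschalk, Lippert and Rottmann \cite{AGLR} passed to
infinite dimensional hypothesis spaces, with generators in a ball of
$C^{k,\alpha}$ and discriminators in a ball of $C^{k-1,\alpha}$. They bound
$d_{JS}$ by twice the uniform sampling error of the loss. Their main result
\cite[Theorem 4.5]{AGLR} is the rate $n^{-1/2}$, up to logarithms, under the
Donsker condition $k-1+\alpha>d/2$. Without this condition they obtain
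consistency only. The rate $n^{-1/2}$ was recently extended to data from chaotic
dynamics \cite{KG}.

Puchkin et al.\ \cite{P} reached the faster rate $(\log n/n)^{2\beta/(2\beta+d)}$
for smoothness $\beta>2$. They use networks whose size is tuned to $n$ and
$\beta$, and their oracle inequality charges the parameters of the discriminator
like those of the generator. For integral probability metrics, where the
smoothness of the two players may differ, optimal rates are studied in
\cite{Liang,USP,SAL}; see \cite{KT} for the original loss with Lipschitz
discriminators. For parametric generators, Kaji, Manresa and Pouliot \cite{KMP}
point out that only the curvature of the estimated loss matters, and not its
level. For nonparametric discriminators they impose an orthogonality assumption
to this effect.

In this work the hypothesis spaces are infinite dimensional and do not depend on
$n$. The densities have smoothness $\beta$ and the discriminators have smoothness
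$\gamma$. Our main result, Theorem \ref{thm:main}, shows that with sufficiently
many noise samples
\begin{equation}\label{eq:intro}
\sup_\mu\ \E\,d_{JS}(\mu,\mu_{\hat\varphi})\asymp
n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\gamma}{d}}
\qquad\text{for all }\beta,\gamma>0\text{ and }d\ge1 .
\end{equation}
For $\gamma<d/2$, the uniform sampling error over a H\"older ball has the order
$n^{-\gamma/d}$. This is also the classical bound for minimum contrast estimators
on such classes \cite{BM}. In \eqref{eq:intro} it enters \emph{squared}. When the
second term dominates, we find the asymptotics of the error, including the
constant, for every non-uniform target.

Theorem \ref{thm:n} keeps the generators and the $n$ noise samples of
\cite{AGLR}. It gives the rate $n^{-2\beta/(2\beta+d)}$, $\beta=k-1+\alpha$,
without logarithms and for all $k,\alpha,d$. In both theorems the smoothness of
the discriminators is measured in the wavelet norm of the H\"older-Zygmund space.
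If $k\ge2$ and $\beta>d/2$, Theorem \ref{thm:n} also covers the unmodified
estimator of \cite{AGLR}.

The proofs rest on two facts. (a) A wavelet ball is a hyperrectangle, a geometry
familiar from sequence models \cite{DLM}. A discriminator can therefore overfit
on fine scales and remain unconstrained on coarse ones. (b) On the coarse scales
it then solves a score equation, which removes its first order influence on the
generator. This is an orthogonality property in the spirit of \cite{KMP,FS}. What
remains is the local gain from overfitting, which we compute by Poisson
approximation. It resembles the limit of the empirical transportation cost in
\cite{DY}. That an empirical Wasserstein loss can bias its minimizer was observed
in \cite{Bel}.

\medskip\noindent\textbf{Outline.} Section \ref{sec:2} states the learning
problem and Section \ref{sec:3} introduces the hypothesis spaces. The rates are
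proved in Section \ref{sec:4}, and Section \ref{sec:5} lists open questions.
Appendices \ref{app:A} and \ref{app:B} contain the tools from analysis and
probability.

\section{An Outline of the Learning Problem}\label{sec:2}

Let $\lambda$ be the Lebesgue measure on $\Omega=[0,1]^d$ and let $\|\cdot\|$ be
the norm of $L^2(\lambda)$. We write $Q[a]=\int a\,dQ$ and identify a density
with its measure. The data $Y_1,\dots,Y_n\sim\mu$ and the noise
$Z_1,\dots,Z_m\sim\lambda$ are independent, with empirical measures $\mu_n$ and
$\lambda_m$. We allow $m=\infty$, with $\lambda_\infty=\lambda$. The density of
$\mu$ is $p$, and $\nu=\mu_n-\mu$.

A generator $\varphi:\Omega\to\Omega$ produces the measure
$\mu_\varphi=\varphi_*\lambda$, with density $f_\varphi$. The learned generator
$\hat\varphi$ is any measurable solution of
\begin{equation}\label{eq:gan}
\min_{\varphi\in\mathscr H^G}\max_{\xi\in\mathscr H^D}\hat L(\varphi,\xi),\qquad
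\hat L(\varphi,\xi)=\tfrac12\mu_n[\log\xi]
+\tfrac12\lambda_m[\log(1-\xi\circ\varphi)].
\end{equation}
Solutions exist because the spaces below are compact in the uniform norm. Put
$\xi_w=(1+\tanh w)/2$ and $\chi=\log\cosh$. Then
$2\hat L(\varphi,\xi_w)+2\log2=F(\varphi_*\lambda_m,w)$, where
\[
F(Q,w)=(\mu_n-Q)[w]-(\mu_n+Q)[\chi(w)].
\]
We have $0\le\chi''\le1$ and $0\le\chi(x+y)\le x^2+y^2$, and $\chi(x)\ge cx^2$ on
bounded sets.

The error is measured by
$d_{JS}(p,q)=\frac12\int\bigl(p\log\frac{2p}{p+q}+q\log\frac{2q}{p+q}\bigr)
d\lambda$. For densities between two positive constants, Taylor expansion gives
\begin{equation}\label{eq:js}
d_{JS}(p,q)\asymp\|p-q\|^2,\qquad
d_{JS}(p,q)=\bigl(\tfrac18+O(\|p-q\|_\infty)\bigr)\int\frac{(p-q)^2}{p}\,d\lambda.
\end{equation}

Constants $c,C>0$ may change from line to line. They depend only on $d$, the
wavelet basis and the parameters of the hypothesis spaces. The sample size $n$ is
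always taken large enough.

\section{Generators and Discriminators}\label{sec:3}

\subsection{Assumptions}

Fix $\beta,\gamma>0$ and the orthonormal wavelet basis $(\psi_\iota)$ of Appendix
\ref{app:A}. The level of $\psi_\iota$ is $|\iota|\ge j_0$. The levels up to $j$
span the space $V_j$, which contains the constants, and $\Pi_j$ is the orthogonal
projection onto $V_j$. We write $f_\iota=\int f\psi_\iota\,d\lambda$,
$\nu_\iota=\nu[\psi_\iota]$ and
\[
\Z fs=\sup_\iota2^{|\iota|(s+d/2)}|f_\iota|,\qquad
f_g=e^g\Big/\int e^g\,d\lambda .
\]

\begin{assumption}\label{ass}
$p=f_{g_0}$ for some $g_0$ with $\Z{g_0}\beta\le K/2$.
\end{assumption}

Every positive density in $C^{k,\alpha}$, as in \cite[Assumption 3.2]{AGLR},
satisfies this with $\beta=k+\alpha$ and $K$ large. We will use the scales
\[
J=\Bigl\lfloor\frac{\log_2n}{2\beta+d}\Bigr\rfloor,\quad
\bar J=\Bigl\lfloor\frac{\log_2n}{2\min\{\beta,\gamma\}+d}\Bigr\rfloor,\quad
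h=2^{-J},\quad r=h^\beta\asymp(nh^d)^{-1/2},\quad\varepsilon=n^{-\gamma/d},
\]
and the exponent $\beta_0=\min\{\beta,1/3\}$.

\subsection{The hypothesis space of generators}

\begin{defn}
Let $G=\{g:\Z g\beta\le K\}$. For $g\in G$ let $\phi_g$ be the inverse Rosenblatt
transformation \cite{Ros} of $f_g$. That is, $y=\phi_g(x)$ solves
$x_i=F_i(y_i\mid y_1,\dots,y_{i-1})$ for $i\le d$, where the $F_i$ are the
conditional distribution functions of $f_g$. We put
$\mathscr R^G_{\beta,K}=\{\phi_g:g\in G\}$.
\end{defn}

The map $\phi_g$ generates the density $f_g$. Its use as a generator follows
\cite{AGLR}.

\begin{prop}\label{prop:gen}
For $g,g'\in G$ we have $c\le f_g\le C$, $\Z{f_g}\beta+\Z{1/f_g}\beta\le C$,
$\|f_g-f_{g'}\|_\infty\le C\|g-g'\|_\infty$ and
$|\phi_g(x)-\phi_{g'}(x')|\le C(|x-x'|+\|g-g'\|_\infty)^{\beta_0^d}$.
\end{prop}

\begin{proof}
The claims on $f_g$ follow from $\|g\|_\infty\le C$, the exponential series and
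(W3) in Appendix \ref{app:A}. The conditional densities are bounded below and
uniformly $\beta_0$-H\"older. Hence $y=\phi_g(x)$ and $y'=\phi_{g'}(x')$ satisfy
\[
c|y_i-y_i'|\le|x_i-x_i'|+C\|g-g'\|_\infty+C\max_{l<i}|y_l-y_l'|^{\beta_0}.
\]
Induction on $i$ gives the last claim.
\end{proof}

\subsection{The hypothesis space of discriminators}

\begin{defn}
For $R>0$ put $\tau_j=R2^{-j(\gamma+d/2)}$ and
\[
W=\{w:\Z w\gamma\le R\}=\{w:|w_\iota|\le\tau_{|\iota|}\text{ for all }\iota\},
\qquad\mathscr W^D_{\gamma,R}=\{\xi_w:w\in W\}.
\]
Let $W_j$ consist of the elements of $W$ with coefficients on level $j$ only, and
let $\cL(Q)=\max_{w\in W}F(Q,w)$.
\end{defn}

The radius $R$ is arbitrary. We do not require the optimal discriminators
$p/(p+f_\varphi)$ to lie in $\mathscr W^D_{\gamma,R}$.

Suppose that $w$ maximizes $F(q,\cdot)$ on $W$. The derivative of $F(q,\cdot)$ at
$w$ is
\[
\Lambda[a]=(\mu_n-q)[a]-(\mu_n+q)[a\tanh w].
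\]
Each coefficient of $w$ can be varied separately, so
\begin{equation}\label{eq:kkt}
w_\iota\,\Lambda[\psi_\iota]=\tau_{|\iota|}\,|\Lambda[\psi_\iota]|
\qquad\text{for all }\iota .
\end{equation}

Until Section \ref{sec:n} we impose Assumption \ref{ass} and solve
\eqref{eq:gan} over $\mathscr R^G_{\beta,K}$ and $\mathscr W^D_{\gamma,R}$. We
write $\hat\varphi=\phi_{\hat g}$ and $\hat q=f_{\hat g}$. The noise sample will
enter only through
\[
\eta=\cL(\hat q)-\inf_{g\in G}\cL(f_g).
\]

\begin{lem}\label{lem:noise}
There is $A=A(d,\beta,\gamma)$ such that $\E\eta\le
Ch^{\beta+\max\{\beta,\gamma\}}$ for $n^A\le m\le\infty$.
\end{lem}

\begin{proof}
By Proposition \ref{prop:gen}, the functions $(w+\chi(w))\circ\phi_g$ are
uniformly H\"older with exponent $s=\beta_0^d\min\{\gamma,1/3\}<d/2$. The
quantity $\eta$ is at most twice the supremum of $|(\lambda_m-\lambda)[\cdot]|$
over these functions. Expanding them in wavelets gives
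\[
\E\eta\le C\sum_\iota2^{-|\iota|(s+d/2)}\,\E|(\lambda_m-\lambda)[\psi_\iota]|
\le C\sum_j2^{-js}\min\{1,2^{jd/2}m^{-1/2}\}\le Cm^{-s/d}.\qedhere
\]
\end{proof}

\section{Quantitative Estimates of the Divergence}\label{sec:4}

We work on the event $E_n$ of Lemma \ref{lem:event}, whose complement has
probability at most $Ce^{-c\log^2n}$. Its properties are labelled (E1)--(E3). For
$a\in V_J$, the symbol $a^*$ denotes the local envelope \eqref{eq:env} at level
$J$. Until Section \ref{sec:n} we take $m\ge n^A$.

\subsection{Smooth discriminators}

For $\gamma\ge\beta$ we compare $\hat q$ with a truncated series estimator, as is
done for integral probability metrics in \cite{Liang,USP}. The gain of the
discriminator on the fine scales may be large, but it cancels in this comparison.

\begin{prop}\label{prop:smooth}
If $\gamma\ge\beta$, then $\E\|\hat q-p\|^2\le Cr^2$.
\end{prop}

\begin{proof}
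Let $\theta_j=c_12^{-j(\beta+d/2)}$ and
$v=\sum_{|\iota|\le J}\nu_\iota\one\{|\nu_\iota|\le\theta_{|\iota|}\}\psi_\iota$.
By (E1), no coefficient of level $j_0$ is discarded. Hence
$\int v\,d\lambda=\nu[1]=0$. Since $\Z v\beta\le c_1$, the logarithmic series and
(W3) give $g_0+\log(1+v/p)\in G$ if $c_1$ is small. Thus $p+v$ is a generated
density. As $\chi\ge0$,
\begin{equation}\label{eq:up}
\cL(\hat q)\le\cL(p+v)+\eta\le H+U+\eta,
\end{equation}
where
\[
H=\sum_{|\iota|>J}\tau_{|\iota|}|\nu_\iota|,\qquad
U=\sum_{|\iota|\le J}\tau_{|\iota|}|\nu_\iota|
\one\{|\nu_\iota|>\theta_{|\iota|}\}.
\]
Fix an integer $M$ with $M(\beta+d/2)>\gamma$. By \eqref{eq:ros} and
$n^{-1/2}\asymp h^{\beta+d/2}$,
\[
\E U\le C\sum_{j\le J}2^{jd}\tau_j\theta_j^{-M}n^{-\frac{M+1}2}
\le Ch^{\beta+\gamma}\sum_{j\le J}(2^jh)^{\frac d2-\gamma+M(\beta+\frac d2)}
\le Ch^{\beta+\gamma}.
\]

Next put $u=p-\hat q$, $a=\Pi_Ju$, $t=c_2h^{\gamma-\beta}$ and
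$b=\sum_{|\iota|>J}\tau_{|\iota|}\operatorname{sign}(\nu_\iota)\psi_\iota$. Since
$\Z u\beta\le C$, we have $ta+b\in W$ for small $c_2$, and
$|u[b]|\le Ch^{\beta+\gamma}$. Moreover $\nu[b]=H$ and
$\|b\|_\infty^2\le Ch^{2\gamma}\le Ch^{\beta+\gamma}$. By (E1) and (E2),
\[
\cL(\hat q)\ge F(\hat q,ta+b)\ge
H+t\|a\|^2-Ctr\|a\|-Ct^2\|a\|^2-Ch^{\beta+\gamma}.
\]
We choose $c_2$ so small that $Ct\le1/2$ and compare with \eqref{eq:up}. This
yields $\|a\|^2\le Cr^2+Ch^{\beta-\gamma}(U+\eta)$ on $E_n$. The claim follows
from Lemma \ref{lem:noise}, $\|u-a\|\le Cr$ and the boundedness of $u$.
\end{proof}

\subsection{Rough discriminators}

Now let $\gamma<\beta$, and put
$\sigma=2^{-\bar J\gamma}\asymp2^{\bar Jd/2}n^{-1/2}\asymp
n^{-\gamma/(2\gamma+d)}$ and $\bar\sigma=\sigma\log n$. Comparing exponents, we
find
\begin{equation}\label{eq:scales}
r+\varepsilon=o(\sigma),\qquad\bar\sigma=o(h^\gamma),\qquad
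\bar\sigma^2=\begin{cases}o(\varepsilon),&\gamma<d/2,\\
o(r),&\gamma\ge d/2.\end{cases}
\end{equation}
We first bound the trained discriminator in the uniform norm.

\begin{lem}\label{lem:sup}
On $E_n$, if $q$ is a density with $\|q-p\|_\infty\le\sigma$ and $w$ maximizes
$F(q,\cdot)$ on $W$, then $\|w\|_\infty\le C\bar\sigma$.
\end{lem}

\begin{proof}
Let $a=\Pi_{\bar J}w$, so that $\|w-a\|_\infty\le C\sigma$. Pointwise,
$a\tanh w\ge a\tanh a-C\sigma|a|\ge ca^2-C\sigma^2$. By \eqref{eq:kkt} we have
$\Lambda[a]\ge0$. With (E1) this gives
\[
c\|a\|^2-C\sigma^2\le(\mu_n+q)[a\tanh w]\le\nu[a]+(p-q)[a]\le C\bar\sigma\|a\|.
\]
Hence $\|a\|\le C\bar\sigma$. Using \eqref{eq:interp} with $2^{jd}\asymp1/\sigma$,
we obtain the preliminary bound $\|a\|_\infty\le n^{-c}$.

Let $|\iota|=j\le\bar J$. We use $\tanh w=a+O(\sigma+\|a\|_\infty^3)$, the bound
$(\mu_n+\lambda)[|\psi_\iota|]\le C2^{-jd/2}$, and the decomposition
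$\mu_n+q=2p+\nu+(q-p)$. By (E3) and the H\"older continuity of $p$,
\[
2^{jd/2}\bigl|(\mu_n+q)[\psi_\iota\tanh w]-2p(x_\iota)w_\iota\bigr|
\le C\sigma+C(n^{-c}+2^{-j\beta_0})\|a\|_\infty ,
\]
where $x_\iota$ is the location of $\psi_\iota$ (Appendix \ref{app:A}). Also,
$|(\mu_n-q)[\psi_\iota]|\le Cn^{-1/2}\log n+C2^{-jd/2}\sigma$. Since
$w_\iota\Lambda[\psi_\iota]\ge0$ and $p\ge c$, we conclude that
\[
2^{jd/2}|w_\iota|\le C2^{jd/2}n^{-1/2}\log n+C\sigma
+C(n^{-c}+2^{-j\beta_0})\|a\|_\infty .
\]
We sum over $j_1<j\le\bar J$ by means of \eqref{eq:level}, and use
$\|\Pi_{j_1}a\|_\infty\le C2^{j_1d/2}\|a\|$ for the other levels. The result is
\[
\|a\|_\infty\le C2^{j_1d/2}\bar\sigma
+C(n^{-c}\log n+2^{-j_1\beta_0})\|a\|_\infty .
\]
If $j_1$ is a large constant, the last term is at most $\|a\|_\infty/2$.
\end{proof}

The bound $\bar\sigma$ is much larger than the accuracy $r+\varepsilon$ that we
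claim for the generator. The next lemma shows that $w$ affects the generator only
through $\bar\sigma^2$ and through its correlation with the empirical process.

\begin{lem}\label{lem:compare}
Let $g_1\in G$ satisfy $\|f_{g_1}-p\|_\infty\le\sigma/2$. Put
$\tilde g=\Pi_Jg_1+\hat g-\Pi_J\hat g$ and $\tilde q=f_{\tilde g}$, and let $w$
maximize $F(\tilde q,\cdot)$ on $W$. Then $\|\tilde q-f_{g_1}\|_\infty\le Cr$ and
$\|\tilde q-p\|_\infty\le\sigma$. On $E_n$,
\[
\|\hat q-f_{g_1}\|\le C\bigl(r+\bar\sigma^2+\sqrt\eta+D\bigr),
\]
where $D=\sup\bigl\{|(p-\tilde q)[a]-\nu[aw]|:a\in V_J,\ \|a\|\le1,\
\tilde q[a]=0\bigr\}$.
\end{lem}

\begin{proof}
We have $\tilde g\in G$, because $G$ is a hyperrectangle, and
$\|\tilde g-g_1\|_\infty\le Cr=o(\sigma)$. This proves the first two claims. By
Lemma \ref{lem:sup} and \eqref{eq:scales},
\[
|w_\iota|\le C2^{-|\iota|d/2}\bar\sigma\le\tau_{|\iota|}/2
\qquad(|\iota|\le J).
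\]
By \eqref{eq:kkt}, the derivative $\Lambda$ of $F(\tilde q,\cdot)$ at $w$
therefore vanishes on $V_J$.

The function $\Delta=\log(\hat q/\tilde q)$ belongs to $V_J$, and
$\Z\Delta\gamma+\|\Delta\|_\infty\le C$. Hence $w'=w-t\Delta$ lies in $W$ for
every sufficiently small constant $t>0$. From $\Lambda[\Delta]=0$, $\chi''\le1$
and (E1), we get $F(\tilde q,w')\ge\cL(\tilde q)-Ct^2\|\Delta\|^2$.

Put $u=\hat q-\tilde q=\tilde q(e^\Delta-1)$. Then $|u|\le C|\Delta|$,
$u\Delta\ge c\Delta^2$ and $F(\hat q,w')=F(\tilde q,w')-u[w'+\chi(w')]$. Since
$\chi(w')\le w^2+t^2\Delta^2$,
\begin{equation}\label{eq:basic}
\eta\ge\cL(\hat q)-\cL(\tilde q)\ge
(ct-Ct^2)\|\Delta\|^2-C\bar\sigma^2\|\Delta\|-u[w].
\end{equation}

It remains to bound $u[w]$. Let $a=\Delta-\tilde q[\Delta]\in V_J$, so that
$\|a\|\le C\|\Delta\|$. Since $\int u\,d\lambda=0$, we have
$|\tilde q[\Delta]|\le C\|\Delta\|^2$. Consequently
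$\int|u-\tilde qa|\,d\lambda\le C\|\Delta\|^2$ and
\[
u[w]=\tilde q[aw]+O(\bar\sigma\|\Delta\|^2).
\]
In the equation $\Lambda[a]=0$ we insert $\tanh w=w+O(\bar\sigma^3)$ and
$\mu_n+\tilde q=2\tilde q+\nu+(p-\tilde q)$. This gives
\[
2\tilde q[aw]=\nu[a]+(p-\tilde q)[a]-\nu[aw]+O(\bar\sigma^2\|a\|).
\]
By (E2), $|u[w]|\le C(r+D+\bar\sigma^2)\|\Delta\|+C\bar\sigma\|\Delta\|^2$. With
$t$ small, \eqref{eq:basic} now yields
$\|\Delta\|\le C(r+D+\bar\sigma^2+\sqrt\eta)$. Finally,
$\|\hat q-f_{g_1}\|\le C\|\Delta\|+Cr$.
\end{proof}

We estimate the correlation $\nu[aw]$ level by level.

\begin{lem}\label{lem:M}
Let $M_j=\sup\{|\nu[ab]|:a\in V_J,\ \|a\|\le1,\ b\in W_j\}$. Then
\[
\bigl(\E M_j^2\one_{E_n}\bigr)^{1/2}\le
C2^{-j\gamma}\min\bigl\{1,\,2^{\max\{j,J\}d/2}n^{-1/2}\bigr\}.
\]
The sum of these bounds over $j$ is at most $C(r+\varepsilon)$.
\end{lem}

\begin{proof}
On $E_n$ we have $|\nu[ab]|\le\|b\|_\infty(\mu_n+\mu)[|a|]\le C2^{-j\gamma}$. For
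the second bound, let $(\zeta_l)$ be the local orthonormal basis of $V_J$ from
(W1). Then
\[
M_j^2\le\sum_l\Bigl(\tau_j\sum_{|\iota|=j}|\nu[\zeta_l\psi_\iota]|\Bigr)^2 .
\]
There are at most $C2^{Jd}$ indices $l$. Each inner sum has at most
$C2^{(j-J)_+d}$ nonzero terms, and each term has second moment at most
$C2^{\min\{j,J\}d}/n$. Minkowski's inequality gives the bound.

The levels $j\le J$ contribute at most $Cr$ to the sum. The levels $j>J$
contribute at most $C\varepsilon$ if $\gamma<d/2$, and at most
$Cn^{-1/2}\log n\le Cr$ otherwise.
\end{proof}

\subsection{The bias from overfitting and the exact rate}

The term $\varepsilon$ comes from wavelets whose supports contain a bounded number
of observations on average. Let $N_t$ be a Poisson process on $\mathbb R^d$ with
intensity $t$, and let $\psi^e$ be the mother wavelets from (W2). For
$\gamma<d/2$ define
\begin{equation}\label{eq:Phi}
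\omega(t)=\frac1t\sum_{e=1}^{2^d-1}\E\bigl|N_t[\psi^e]\bigr|,\qquad
\Phi(t)=\sum_{j\in\mathbb Z}2^{-j\gamma}\,\omega(2^{-jd}t)\qquad(t>0).
\end{equation}

\begin{lem}\label{lem:Phi}
We have $\omega(t)\le C\min\{1,t^{-1/2}\}$. The functions $\omega$ and $\Phi$ are
positive, continuous and strictly decreasing, and
$\Phi(2^dt)=2^{-\gamma}\Phi(t)$.
\end{lem}

\begin{proof}
The variable $N_t[\psi^e]$ has mean $0$, variance $t$ and absolute mean at most
$Ct$. This gives the bound, so the series for $\Phi$ converges locally uniformly.
The scaling relation follows by shifting the index.

For $s<t$, construct $N_s$ by thinning $N_t$. Then
$\E(N_s[\psi^e]/s\mid N_t)=N_t[\psi^e]/t$, so $\omega$ is nonincreasing by
Jensen's inequality. If the cube $S$ supports $\psi^e$, then
\[
\E|N_t[\psi^e]|=e^{-t|S|}\sum_{i\ge1}\frac{t^i}{i!}
\int_{S^i}|\psi^e(x_1)+\dots+\psi^e(x_i)|\,dx .
\]
Thus $\omega$ is positive and real analytic. As it tends to $0$ at infinity, it
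is constant on no interval.
\end{proof}

\begin{prop}\label{prop:poisson}
Let $\gamma<\beta d/(2\beta+d)$. Then
\[
\nu[aw]=R\,\mu[a\,\Phi(np)]+o_{\mathbb P}(\varepsilon),
\]
uniformly over $a\in V_J$ with $\|a\|\le1$ and over all pairs $(q,w)$ as in Lemma
\ref{lem:sup}.
\end{prop}

\begin{proof}
Here $\gamma<\min\{\beta,d/2\}$ and $r=o(\varepsilon)$. Write $w=\sum_jw^{(j)}$
with $w^{(j)}\in W_j$, expand $\Phi$ by \eqref{eq:Phi}, and fix $L>1$. Consider
the levels with $n2^{-jd}\notin[1/L,L]$. By Lemmas \ref{lem:M} and \ref{lem:Phi},
their contribution to either side is bounded on $E_n$, uniformly in $a$ and $w$,
by a variable with mean at most $C(r+L^{-c}\varepsilon)$. The number of other
levels is bounded in terms of $L$. It therefore suffices to show that
\begin{equation}\label{eq:onelevel}
\nu[aw^{(j)}]=R2^{-j\gamma}\mu[a\,\omega(tp)]+o_{\mathbb P}(\varepsilon)
\qquad\text{if }t=n2^{-jd}\in[1/L,L].
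\end{equation}
Constants may now depend on $L$. Since $2^{-j\gamma}\asymp\varepsilon$ and
$2^{-j}=o(h)$, we have pointwise
\begin{equation}\label{eq:point}
\tau_j\sum_{|\iota|=j}|a(x_\iota)||\psi_\iota|\le C\varepsilon a^*,\qquad
\tau_j\sum_{|\iota|=j}|a-a(x_\iota)||\psi_\iota|
\le C\varepsilon\frac{2^{-j}}h\,a^* .
\end{equation}
Moreover $(\mu_n+\lambda)[a^*]\le C$ on $E_n$.

\emph{Step 1: removing $w$.} By Lemma \ref{lem:sup},
$|\Lambda[\psi_\iota]-\nu_\iota|\le C\bar\sigma(\mu_n+\lambda)[|\psi_\iota|]$. By
\eqref{eq:kkt},
\[
\bigl|w_\iota\nu_\iota-\tau_j|\nu_\iota|\bigr|
\le2\tau_j|\Lambda[\psi_\iota]-\nu_\iota| .
\]
In $\nu[aw^{(j)}]=\sum_{|\iota|=j}w_\iota\nu[a\psi_\iota]$ we first replace $a$
by $a(x_\iota)$, and then $w_\iota\nu_\iota$ by $\tau_j|\nu_\iota|$. By
\eqref{eq:point}, on $E_n$,
\[
\nu[aw^{(j)}]=T(a)+o(\varepsilon),\qquad
T(a)=\tau_j\sum_{|\iota|=j}a(x_\iota)|\nu_\iota| .
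\]

\emph{Step 2: concentration.} By \eqref{eq:point}, replacing $Y_i$ by $Y_i'$
changes $T(a)$ by at most $C\varepsilon(a^*(Y_i)+a^*(Y_i'))/n$. The Efron-Stein
inequality gives $\operatorname{Var}T(a)\le C\varepsilon^2/n$. As $T$ is linear,
summation over an orthonormal basis of $V_J$ yields
\[
\E\sup_{\|a\|\le1}|T(a)-\E T(a)|^2\le C\varepsilon^22^{Jd}/n=o(\varepsilon^2).
\]

\emph{Step 3: the mean.} Let $\psi_\iota=2^{jd/2}\psi^e(2^j\cdot-l)$ be an
interior wavelet, supported in the cube $S_\iota$. Since $\Z p\beta\le C$,
\[
2^{jd/2}\nu_\iota=t^{-1}\sum_{i\le n}\psi^e(2^jY_i-l)+O(2^{-j\beta}).
\]
Replace the sample size by an independent Poisson variable with mean $n$. This
produces a Poisson process with intensity $np$, and on average it affects at most
$\sqrt n\,\mu(S_\iota)=o(1)$ points in $S_\iota$. Then change the intensity on
$S_\iota$ to $np(x_\iota)$ by thinning and superposition. On average this affects
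$n\int_{S_\iota}|p-p(x_\iota)|\,d\lambda=o(1)$ points. Hence, uniformly in
$\iota$,
\[
2^{jd/2}\,\E|\nu_\iota|=t^{-1}\,\E\bigl|N_{tp(x_\iota)}[\psi^e]\bigr|+o(1).
\]
After summation over $e$, the interior wavelets contribute to $\E T(a)$ the
Riemann sum
\[
R2^{-j\gamma}\sum_l2^{-jd}a(2^{-j}l)
\bigl(p(2^{-j}l)\,\omega(tp(2^{-j}l))+o(1)\bigr).
\]
On each cell, $p\,\omega(tp)$ oscillates by $o(1)$ and $a$ by at most
$C2^{-j}h^{-1}a^*$. The remaining wavelets satisfy
$2^{jd/2}\E|\nu_\iota|\le C$. They and the omitted cells lie in a boundary layer
of measure $O(2^{-j})$, over which the integral of $a^*$ is $O(2^{-j/2})$. Thus
$\E T(a)=R2^{-j\gamma}\mu[a\,\omega(tp)]+o(\varepsilon)$, which proves
\eqref{eq:onelevel}.
\end{proof}

We can now prove the main result.

\begin{thm}\label{thm:main}
Let $d\ge1$ and $\beta,\gamma,K,R>0$. Let $\hat\varphi$ solve \eqref{eq:gan} over
$\mathscr R^G_{\beta,K}$ and $\mathscr W^D_{\gamma,R}$, where
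$n^A\le m\le\infty$ with $A$ from Lemma \ref{lem:noise}.
\begin{enumerate}
\item[(a)] With the supremum taken over all $\mu$ that satisfy Assumption
\ref{ass},
\[
\sup_\mu\ \E\,d_{JS}(\mu,\mu_{\hat\varphi})\asymp
n^{-\frac{2\beta}{2\beta+d}}+n^{-\frac{2\gamma}d}.
\]
In particular, the minimax rate is attained if and only if
$\gamma\ge\beta d/(2\beta+d)$.
\item[(b)] Let $\gamma<\beta d/(2\beta+d)$ and let $\mu$ satisfy Assumption
\ref{ass}. With $\Gamma_n=R\bigl(\Phi(np)-\mu[\Phi(np)]\bigr)$,
\begin{align}
\|f_{\hat\varphi}-p(1-\Gamma_n)\|&=o_{\mathbb P}(n^{-\gamma/d}),
\label{eq:bias}\\
d_{JS}(\mu,\mu_{\hat\varphi})&=\frac{R^2}8\operatorname{Var}\Phi\bigl(np(Y_1)\bigr)
+o_{\mathbb P}(n^{-2\gamma/d}).\label{eq:const}
\end{align}
Unless $\mu=\lambda$, the variance has the exact order $n^{-2\gamma/d}$.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{Upper bound in (a).} By \eqref{eq:js} we must bound $\E\|\hat q-p\|^2$. For
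$\gamma\ge\beta$ this is Proposition \ref{prop:smooth}. For $\gamma<\beta$ we
apply Lemma \ref{lem:compare} with $g_1=g_0$. Then $D\le Cr+\sum_jM_j$, so Lemmas
\ref{lem:noise} and \ref{lem:M} and \eqref{eq:scales} give
$\E\|\hat q-p\|^2\le C(r+\varepsilon)^2$.

\emph{Part (b).} Write $n=2^{jd}\theta$ with $j\in\mathbb N$ and
$\theta\in[1,2^d]$. By Lemma \ref{lem:Phi},
\begin{equation}\label{eq:theta}
\Phi(np)=\varepsilon\,\theta^{\gamma/d}\,\Phi(\theta p).
\end{equation}
Hence the functions $\Gamma_n/\varepsilon$ lie in a compact subset of
$C(\Omega)$. Given $\delta>0$, there is thus a level $i$ with
$\|\Gamma_n-\Pi_i\Gamma_n\|\le\delta\varepsilon$ for all $n$.

Put $g_1=g_0-\Pi_i\Gamma_n$. As $i$ is fixed,
$\Z{\Pi_i\Gamma_n}\beta=O(\varepsilon)$. So $g_1$ meets the conditions of Lemma
\ref{lem:compare} for large $n$. Expanding the exponential and using
$\mu[\Gamma_n]=0$, we find
\[
\|f_{g_1}-p(1-\Gamma_n)\|\le C\delta\varepsilon+O(\varepsilon^2).
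\]
Let $a$ be as in the definition of $D$. Then
$|\mu[a]|=|(p-\tilde q)[a]|\le\sigma$. Proposition \ref{prop:poisson} therefore
gives $\nu[aw]=\mu[a\Gamma_n]+o_{\mathbb P}(\varepsilon)$, uniformly in $a$. It
follows that
\[
D\le\|p(1-\Gamma_n)-\tilde q\|+o_{\mathbb P}(\varepsilon)
\le C\delta\varepsilon+o_{\mathbb P}(\varepsilon).
\]
Since $r+\bar\sigma^2+\sqrt\eta=o_{\mathbb P}(\varepsilon)$, Lemma
\ref{lem:compare} yields
$\|\hat q-p(1-\Gamma_n)\|\le C\delta\varepsilon+o_{\mathbb P}(\varepsilon)$. The
constant $C$ does not depend on $\delta$, so \eqref{eq:bias} holds.

By \eqref{eq:interp}, $\|\hat q-p\|_\infty\to0$ in probability. Now
\eqref{eq:const} follows from \eqref{eq:js}. If $p$ is not constant, then
$\operatorname{Var}\Phi(\theta p(Y_1))$ is positive, because $\Phi$ is strictly
decreasing. It is also continuous in $\theta\in[1,2^d]$, and \eqref{eq:theta}
gives the last claim.

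\emph{Lower bound in (a).} By (W3), Assumption \ref{ass} holds for all densities
$1+v$ with $\Z v\beta\le c$. On this class every estimator has a worst case
squared Hellinger risk of at least $cn^{-2\beta/(2\beta+d)}$; see \cite{YB} for
this classical bound. The squared Hellinger distance and $d_{JS}$ agree up to
absolute factors. This settles the case $\gamma\ge\beta d/(2\beta+d)$. In the
other case we apply (b) to one non-uniform $\mu$.
\end{proof}

\begin{rem}
As $\Phi$ decreases, the factor $1-\Gamma_n$ increases with $p$. Overfitting thus
makes the generator exaggerate the modes of $\mu$. The threshold
$\beta d/(2\beta+d)$ is smaller than both $\beta$ and $d/2$. The choices
$\gamma=\beta$ and $\gamma=d/2$ are therefore always optimal, and some
non-Donsker classes are optimal as well. For the densities $p\in C^{k,\alpha}$ of
\cite{AGLR} we obtain the rate $n^{-2(k+\alpha)/(2(k+\alpha)+d)}$ in every
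dimension.
\end{rem}

\subsection{Equally many noise and data samples}\label{sec:n}

We now take $m=n$ and the generator space $\mathscr H^G_{K,\hat K}$ of
\cite{AGLR}. It consists of the bijections of $\Omega$ with
$\|\varphi\|_{C^{k,\alpha}}\le K$ and $\|\varphi^{-1}\|_{C^{k,\alpha}}\le\hat K$,
where $k\ge1$ and $0<\alpha\le1$. Put $\beta=k-1+\alpha$. By
\cite[Proposition 3.5 and Theorem 4.2]{AGLR}, we have $c\le f_\varphi\le C$ and
$\|f_\varphi\|_{C^{k-1,\alpha}}\le C$, and the space has uniform $\delta$-nets
with at most $\exp(C\delta^{-d/(\beta+1)})$ elements.

In place of Assumption \ref{ass} we suppose that $\mu=\mu_{\varphi_0}$ for some
$\varphi_0\in\mathscr H^G_{K,\hat K}$. This holds for every positive
$p\in C^{k,\alpha}$ if $K$ and $\hat K$ are large \cite[Theorem 3.8]{AGLR}. Let
\[
Q_\varphi=\varphi_*\lambda_n,\qquad
H_j(\varphi)=\max_{b\in W_j}(\mu_n-Q_\varphi)[b],\qquad
H(\varphi)=\sum_{j>J}H_j(\varphi).
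\]
Bounding each wavelet coefficient by its standard deviation gives
\begin{equation}\label{eq:EH}
\E H_j(\varphi_0)\le C2^{j(d/2-\gamma)}n^{-1/2}.
\end{equation}
The generator can now try to lower the fine scale gain $H$ by moving the
individual points $\varphi(Z_i)$. We show that it achieves little.

\begin{lem}\label{lem:H}
Let $\gamma>d/(d+2\beta+2)$. With probability at least $1-C\exp(-h^{-d})$,
\[
|H(\varphi)-\E H(\varphi_0)|\le Ch^\gamma\bigl(r+\|f_\varphi-p\|\bigr)
\qquad\text{for all }\varphi\in\mathscr H^G_{K,\hat K}.
\]
\end{lem}

\begin{proof}
By \eqref{eq:level}, moving one real or generated point changes $H_j$ by at most
$C2^{-j\gamma}/n$. A maximal coupling of the samples from $f_\varphi$ and from
$f_{\varphi_0}=p$ therefore gives
$|\E H(\varphi)-\E H(\varphi_0)|\le Ch^\gamma\|f_\varphi-p\|$.

The condition on $\gamma$ allows us to choose $\kappa>0$ with
$1-\gamma<\kappa<2\gamma(\beta+1)/d$. For $j=J+i$ take a net of mesh
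$\delta_i=h^{\beta+1}2^{-i\kappa}$. It has at most $e^{Cy_i}$ elements, where
$y_i=h^{-d}2^{i\kappa d/(\beta+1)}$. By \eqref{eq:level}, $H_j$ and $\E H_j$ are
Lipschitz in $\varphi$ for the uniform norm, with constant $C2^{j(1-\gamma)}$.
McDiarmid's inequality on the net shows that, with probability at least
$1-e^{-y_i}$,
\[
\sup_\varphi|H_j(\varphi)-\E H_j(\varphi)|\le
C2^{-j\gamma}\sqrt{y_i/n}+C2^{j(1-\gamma)}\delta_i\le Ch^\gamma r\,2^{-ci}.
\]
Summation over $i\ge1$ completes the proof.
\end{proof}

\begin{thm}\label{thm:n}
Let $m=n$ and $\mu=\mu_{\varphi_0}$ with $\varphi_0\in\mathscr H^G_{K,\hat K}$.
Let $\hat\varphi$ solve \eqref{eq:gan} over $\mathscr H^G_{K,\hat K}$ and one of
the following spaces of discriminators.
\begin{enumerate}
\item[(a)] $\mathscr W^D_{\gamma,R}$, where $R>0$, $\gamma>d/(d+2\beta+2)$, and
either $\gamma=\beta$ or $\beta<\gamma<d/2$.
\item[(b)] If $k\ge2$ and $\beta>d/2$, the space of \cite{AGLR}, defined by
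$B\le\xi\le1-B$, $\|D\xi\|_\infty\le C_1$ and $\|\xi\|_{C^{k-1,\alpha}}\le C_2$,
where $0<B<1/2<C_2$ and $C_1>0$.
\end{enumerate}
Then $d_{JS}(\mu,\mu_{\hat\varphi})\le Cn^{-2\beta/(2\beta+d)}$ with probability
at least $1-Ce^{-c\log^2n}$. In particular, this rate holds in expectation and
almost surely.
\end{thm}

An admissible $\gamma$ in (a) exists for all $k,\alpha,d$, because
$d/(d+2\beta+2)<d/2$. For $k\ge2$ one can always take $\gamma=\beta$.

\begin{proof}
We work on the event of Lemma \ref{lem:H} and on the events of Lemma
\ref{lem:event} for the three samples $(Y_i)$, $(\varphi_0(Z_i))$ and $(Z_i)$.
The maps $\varphi^{-1}$ are uniformly Lipschitz. Hence every $Q_\varphi$ gives
mass at most $Ch^d$ to each cube of side $h$, and \eqref{eq:env} applies to it.

(a) We first show that
\begin{equation}\label{eq:null}
\cL(Q_{\varphi_0})\le H(\varphi_0)+Ch^{\beta+\gamma}.
\end{equation}
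If $\gamma=\beta$, let $w\in W$ and $a=\Pi_Jw$. Then $\chi(w)\ge ca^2-Cr^2$. By
(E2) and (E3),
\[
F(Q_{\varphi_0},w)\le H(\varphi_0)+Cr\|a\|-c\|a\|^2+Cr^2\le H(\varphi_0)+Cr^2 .
\]
If $\gamma<d/2$, we use
$\cL(Q_{\varphi_0})\le H(\varphi_0)+\sum_{j\le J}H_j(\varphi_0)$. By
\eqref{eq:EH} and McDiarmid's inequality, the sum is at most
$Ch^{\gamma-d/2}n^{-1/2}\le Ch^{\beta+\gamma}$, except with probability
$2\exp(-h^{2\gamma-d})$. This proves \eqref{eq:null}.

Next take a net of mesh $h^{\beta+1}$ with at most $e^{Cnr^2}$ elements. For
$\varphi$ in the net put $a_\varphi=\Pi_J(p-f_\varphi)$. These functions are
uniformly bounded. By Bernstein's inequality, with probability at least
$1-e^{-nr^2}$, all of them satisfy
\begin{equation}\label{eq:net}
(\mu_n-Q_\varphi)[a_\varphi]\ge\|a_\varphi\|^2-Cr\|a_\varphi\|-Cr^2 .
\end{equation}
Let $\varphi$ be a net point closest to $\hat\varphi$, and let $a=a_\varphi$. For
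$v\in V_J$ we have $|v\circ\hat\varphi-v\circ\varphi|\le r\,v^*\circ\varphi$. By
\eqref{eq:env},
\[
|(Q_{\hat\varphi}-Q_\varphi)[v]|+|(f_{\hat\varphi}-f_\varphi)[v]|\le Cr\|v\| .
\]
Thus \eqref{eq:net} also holds with $Q_{\hat\varphi}$ in place of $Q_\varphi$,
and $\|f_{\hat\varphi}-p\|\le\|a\|+Cr$.

Let $t=c_2h^{\gamma-\beta}$ with $c_2$ small. Let $b\in W$ have coefficients only
on the levels $j>J$. Then $ta+b\in W$ and $\|b\|_\infty^2\le Ch^{\beta+\gamma}$.
Since $\chi(ta+b)\le t^2a^2+b^2$,
\begin{equation}\label{eq:alt}
F(Q_{\hat\varphi},ta+b)\ge(\mu_n-Q_{\hat\varphi})[b]+\tfrac t2\|a\|^2
-Ch^{\beta+\gamma}.
\end{equation}
We choose $b$ so that the first term on the right is $H(\hat\varphi)$. Since
$\cL(Q_{\hat\varphi})\le\cL(Q_{\varphi_0})$, \eqref{eq:null} and Lemma
\ref{lem:H} give
\[
\tfrac t2\|a\|^2\le H(\varphi_0)-H(\hat\varphi)+Ch^{\beta+\gamma}
\le Ch^\gamma(r+\|a\|).
\]
As $h^\gamma=tr/c_2$, we obtain $\|a\|\le Cr$. The claim follows from
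\eqref{eq:js}.

(b) The functions $w=\operatorname{artanh}(2\xi-1)$ are bounded in
$C^{k-1,\alpha}$. They therefore lie in $W$ for $\gamma=\beta$ and some $R$.
Since $\beta>d/2$, \eqref{eq:EH} and Lemma \ref{lem:H} give
$H(\varphi_0)\le Cr^2$. By \eqref{eq:null}, the minimax value of $F$ is at most
$Cr^2$. On the other hand, $\|a\|_{C^{k-1,\alpha}}\le C$ by the last paragraph of
Appendix \ref{app:A}. Hence $\xi_{ta}$ is admissible for a small constant $t$.
Now \eqref{eq:alt} with $b=0$ gives $\|a\|\le Cr$.
\end{proof}

\begin{rem}
Whenever \cite[Theorem 4.5]{AGLR} applies, the exponent $2\beta/(2\beta+d)$
exceeds $1/2$. It equals the exponent in the lower bound \cite[Theorem 3]{P} for
targets generated by maps of smoothness $\beta+1$. If $K$ and $\hat K$ are
unknown, they may grow with $n$, as in \cite{AGLR}. Indeed, choose
$K_n=\hat K_n\to\infty$ so slowly that the constant in the bound is at most
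$\log\log n$ and the exceptional probability is at most $n^{-2}$. The
Borel-Cantelli lemma then gives the almost sure rate
$n^{-2\beta/(2\beta+d)}\log\log n$, with a fixed space of discriminators.
\end{rem}

\section{Conclusion and Outlook}\label{sec:5}

The uniform sampling error of the loss overstates the error of generative
adversarial learning. Discriminators that fill a wavelet ball may overfit the data
without affecting the rate of the generator, down to the smoothness
$\beta d/(2\beta+d)$. Below it, they cause the deterministic distortion
\eqref{eq:bias}.

Two questions remain open. First, with only $n$ noise samples we have treated the
values of $\gamma$ in Theorem \ref{thm:n}, but not the full range of Theorem
\ref{thm:main}. Second, beyond the Donsker threshold our proofs use the product
structure of $W$. The classical H\"older norm couples the scales, and we make no
claim about its ball when $\gamma\le d/2$.

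\appendix
\section{Wavelets and H\"older Functions}\label{app:A}

We use the tensorized boundary corrected wavelets of \cite{CDV}, with an integer
regularity $s_0>\max\{\beta,\gamma\}+1$. The coarsest scaling functions are
counted as part of level $j_0$. The following facts are standard; see
\cite[Section 4.3]{GN} and, for products, \cite{Tri}.

\begin{itemize}
\item[(W1)] For $|\iota|=j$, the function $\psi_\iota$ is supported in a cube
$S_\iota\subset\Omega$ of side at most $C2^{-j}$, and
$\|D^i\psi_\iota\|_\infty\le C2^{j(d/2+i)}$ for $i\le s_0$. Every ball of radius
$2^{-j}$ meets at most $C$ of these cubes. The space $V_j$ has an orthonormal
basis $(\zeta_l)$ with the same properties, and it contains the polynomials of
degree less than $s_0$.
\item[(W2)] There are compactly supported functions $\psi^e$, $1\le e<2^d$, with
integral $0$ and $L^2$-norm $1$, such that the following holds for $j>j_0$. If
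$l\in\mathbb Z^d$ and $2^{-j}l\in\Omega$ has distance at least $C2^{-j}$ from
$\partial\Omega$, then the \emph{interior wavelets} $2^{jd/2}\psi^e(2^j\cdot-l)$
belong to level $j$. All other wavelets of this level are supported within
distance $O(2^{-j})$ of $\partial\Omega$.
\item[(W3)] For $0<s<s_0$, $\Z\cdot s$ is a norm on the H\"older-Zygmund space
$B^s_{\infty\infty}(\Omega)$, and $\Z{fg}s\le C\Z fs\Z gs$. For $s=i+\alpha$ we
have $\Z fs\le C\|f\|_{C^{i,\alpha}}$, and the two norms are equivalent if
$0<\alpha<1$.
\end{itemize}

We put $x_\iota=2^{-j}l$ for interior wavelets, and choose any
$x_\iota\in S_\iota$ otherwise. By (W1),
$|f_\iota|\le C2^{-|\iota|d/2}\|f\|_\infty$, and
\begin{equation}\label{eq:level}
\|b\|_\infty+2^{-j}\|Db\|_\infty\le C2^{jd/2}\max_\iota|b_\iota|
\qquad\text{for }b=\sum_{|\iota|=j}b_\iota\psi_\iota .
\end{equation}
Expanding $a\in V_j$ in the basis $(\zeta_l)$ gives
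$\|a\|_\infty\le C2^{jd/2}\|a\|$ and $\|Da\|_\infty\le C2^j\|a\|_\infty$. Hence
\begin{equation}\label{eq:interp}
\|f-\Pi_jf\|_\infty\le C2^{-js}\Z fs,\qquad
\|f\|_\infty\le C2^{jd/2}\|f\|+C2^{-js}\Z fs .
\end{equation}
Let $a\in V_j$, and let the measure $Q$ give mass at most $C2^{-jd}$ to each
dyadic cube of side $2^{-j}$. Then
\begin{equation}\label{eq:env}
Q[(a^*)^2]\le C\|a\|^2,\qquad\text{where }
a^*(x)=\sup_{y\in\Omega,\ |y-x|\le2^{-j}}\bigl(|a(y)|+2^{-j}|Da(y)|\bigr).
\end{equation}
Indeed, $a^*(x)^2$ is at most $C2^{jd}$ times the sum of the squared coefficients
of those $\zeta_l$ whose support comes within $2^{-j}$ of $x$.

Finally, the projections $\Pi_j$ are uniformly bounded on $C^{k-1,\alpha}$ if
$k-1+\alpha=\beta$. For $\alpha<1$ this follows from (W3). For $\alpha=1$, (W3)
controls the derivatives of order less than $k$. To bound $D^k\Pi_jf(x)$, subtract
from $f$ its Taylor polynomial of degree $k-1$ at $x$. This does not change
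$D^k\Pi_jf$. The remainder is $O(2^{-jk})$ within distance $C2^{-j}$ of $x$, so
(W1) gives $|D^k\Pi_jf(x)|\le C\|f\|_{C^{k-1,1}}$.

\section{Deviation Inequalities}\label{app:B}

The following inequalities can be found in \cite{BLM}. Let $\mathcal F$ be a
separable class of functions with $\|f\|_\infty\le b$ and $\mu[f^2]\le v$. By
Talagrand's inequality, $S=\sup_{f\in\mathcal F}|\nu[f]|$ satisfies
\[
S\le2\E S+C\sqrt{vy/n}+Cby/n\qquad\text{with probability at least }1-2e^{-y}.
\]
For a single function the term $2\E S$ can be omitted (Bernstein). A function of
$2n$ independent variables that changes by at most $b/n$ in each argument deviates
from its mean by more than $b\sqrt{y/n}$ with probability at most $2e^{-y}$
(McDiarmid). The variance of a function of independent variables is at most half
the sum of the mean squared changes caused by resampling one variable
(Efron-Stein). For $p\le C$, $M\ge1$ and $2^{|\iota|d}\le n$, Rosenthal's
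inequality gives
\begin{equation}\label{eq:ros}
\E|\nu_\iota|^{M+1}\le C_M\bigl(n^{-\frac{M+1}2}+n^{-M}2^{|\iota|d(M-1)/2}\bigr)
\le2C_Mn^{-\frac{M+1}2}.
\end{equation}

\begin{lem}\label{lem:event}
Let $p\le C$. There is an event $E_n$ of probability at least $1-Ce^{-c\log^2n}$
on which the following statements hold.
\begin{itemize}
\item[(E1)] $|\nu_\iota|\le Cn^{-1/2}\log n$ for $|\iota|\le\bar J$. Moreover,
$\mu_n(I)\le C\lambda(I)$ for dyadic cubes $I$ of side at least $2^{-\bar J}$, so
that \eqref{eq:env} applies to $\mu_n$ for $j\le\bar J$.
\item[(E2)] $|\nu[a]|\le Cr\|a\|$ for $a\in V_J$.
\item[(E3)] $|\nu[a^2]|\le n^{-c}\|a\|^2$ and
$|\nu[a\psi_\iota]|\le n^{-c}2^{-|\iota|d/2}\|a\|_\infty$ for $a\in V_{\bar J}$
and $|\iota|\le\bar J$.
\end{itemize}
\end{lem}

\begin{proof}
Take $y=\log^2n$ and $i=\lfloor\log_2n/(\min\{\beta,\gamma\}+d)\rfloor$. Both
$2^{id}/n$ and $2^{\bar J-i}$ are at most $n^{-c}$. Bernstein's inequality and a
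union bound give the estimate for $\nu_\iota$. They also give
$|\nu(I)|\le n^{-c}\lambda(I)$ for all dyadic cubes of side $2^{-i}$. This proves
(E1).

Summing over these cubes, we get for every $u\in C^1$
\[
|\nu[u]|\le Cn^{-c}\sum_I\lambda(I)\sup_I\bigl(|u|+2^{-\bar J}|Du|\bigr).
\]
For $u=a^2$ the sum is at most $C\|a\|^2$, by \eqref{eq:env} at level $\bar J$.
For $u=a\psi_\iota$ it is at most $C2^{-|\iota|d/2}\|a\|_\infty$. This proves
(E3).

For (E2) we apply Talagrand's inequality to the unit ball of $V_J$. Here
$v\le C$, $b\le C2^{Jd/2}$ and
$\E S^2=\sum_{|\iota|\le J}\E\nu_\iota^2\le Cr^2$.
\end{proof}

\end{document}
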